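# AdaMult Has a Temperature: A Scale-Invariant Dual Optimizer Minimizes a Free Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

The dual optimizer AdaMult becomes invariant to constraint units by dividing each multiplier by a running RMS of its constraint. Its stability guarantee is proved with that RMS held constant. We ask what AdaMult optimizes while the RMS keeps running. For an equality constraint $h=0$, we show that it has a stable oscillation of amplitude $O(\sqrt\eta)$ across the feasible set, where $\eta$ is the primal step size. Runs captured by this oscillation follow the constrained gradient flow of

$$f+T\log\|\nabla h\|,\qquad T=\sinh(p+r/2),$$

where $p$ is the damping and $r$ the dual step size. The violation therefore vanishes as $\eta\to0$, but the bias does not. We find the corresponding potential for any number of constraints, give an exact stability criterion, and prove convergence to two-cycles near the biased minimizers. We also prove an obstruction that applies to every initialization. On a planar problem, AdaMult with its default gains and initial state starts within $O(\sqrt\eta)$ of the unique solution and ends about $0.526$ away from it.

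## 1 Introduction

Lagrangian training needs a rule for updating the multipliers. AdaMult (Anonymous, 2026) is such a rule, designed so that one configuration serves many tasks. It divides the constraint by a running RMS scale before updating its state, and divides its output by the same scale. The second division makes the primal iterates invariant under $h\mapsto\gamma h$ for constants $\gamma>0$.

Its authors prove that, with the scale held fixed, regular minimizers are locally stable for enough damping and small enough step sizes. However, the scale shrinks with the violation, and the feedback gain grows like its inverse square. Only a floor stops this growth. The relative floor is a fraction of the largest scale seen so far, so a run that starts nearly feasible has a very low one.

We ask what AdaMult optimizes when its scale stays above the floor.

A short heuristic suggests the answer. If the violation alternates between $b$ and $-b$, AdaMult returns $\mu=T/h$, whatever the value of $b$. The primal then descends $f+T\log|h|$. Near the feasible set, $|h|$ is about $\|\nabla h\|$ times the distance to that set. This leaves a tangential force $-T\nabla\log\|\nabla h\|$, however small the oscillation is. We make this picture rigorous.

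**Contributions.**

1. We construct one oscillation for each sign pattern of the constraints and determine exactly when it is linearly stable. At the default configuration, a stable one exists for one constraint, for two, and for any number with orthogonal gradients (§3.1).
2. We prove our main result: runs captured by a stable oscillation track the gradient flow of an explicit free energy, and converge to two-cycles near its minimizers. Rewriting a constraint can make AdaMult settle at constrained *maximizers* (§3.2).
3. We prove, under a nondegeneracy condition, that a nearly feasible run can stay close to a solution only if the floor overrides the RMS on all but a small fraction of steps (§3.3).
4. We give an explicit problem on which the default configuration, from its default initial state, leaves the solution (§4).

**Related work.** The local analyses of AdaMult and of PI control (Ramirez and Lacoste-Julien, 2026) concern fixed points, which for equalities are KKT points. Our results are consistent with them and describe other attractors. Liu et al. (2026) find non-KKT equilibria caused by sampling noise in inequality constraints. The bias here needs no noise.

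That oscillations drive a slow drift is known from work on the edge of stability (Arora et al., 2022; Damian et al., 2023). Cohen et al. (2025) model the drift by central flows, and Berthier (2026) derives them by formal asymptotics. Loh et al. (2026) study two-cycles of primal RMSProp on quadratics, including families indexed by sign vectors. On a fixed smooth loss, the force produced by such oscillations vanishes with their amplitude. AdaMult's does not.

The term $T\log\|\nabla h\|$ is Fixman's (1974) correction for a stiff constraint at temperature $T$; see also Rubin and Ungar (1957) and Reich (1996). We take our terminology from there. For several constraints our potential differs from Fixman's. It is a maximal product of linear forms, an object studied by Ambrus (2019) and Yuan and Parrilo (2020). Our averaging argument is a discrete form of Tikhonov's (1952) theorem.

## 2 Background

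We consider

$$\min_{\theta\in\mathbb R^d} f(\theta)\quad\text{s.t.}\quad h(\theta)=0\in\mathbb R^n,$$

with $f,h$ of class $C^\infty$ and $n<d$. Let $A$ be the Jacobian of $h$, and let $M$ be the manifold of feasible points where $A$ has rank $n$. Write

$$G=AA^\top,\qquad A^+=A^\top G^{-1},\qquad P=I-A^+A,\qquad \nabla_M=P\nabla .$$

The nearest-point projection onto $M$ is denoted by $\pi$. Products, quotients and scalar functions of vectors act componentwise.

With $h_t=h(\theta_t)$ and $\alpha_t=(1-\beta)/(1-\beta^t)$, AdaMult paired with gradient descent reads, for $t\ge1$,

$$\begin{aligned}
v_t&=(1-\alpha_t)v_{t-1}+\alpha_th_t^2, & v_t^{\max}&=\max(v_{t-1}^{\max},v_t),\\
b_t&=\max\big(\sqrt{v_t},\,\delta\sqrt{v_t^{\max}}\big), & \bar h_t&=\operatorname{clip}(h_t/b_t,\pm c),\\
w_t&=\operatorname{clip}(w_{t-1}+r\bar h_t,\pm z_{\max}), & \tilde w_t&=\operatorname{clip}(w_t+p\bar h_t,\pm z_{\max}),\\
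\mu_t&=\sinh(\tilde w_t)/b_t, & \theta_{t+1}&=\theta_t-\eta\big(\nabla f(\theta_t)+A(\theta_t)^\top\mu_t\big).
\end{aligned}\tag{1}$$

Here $v_t$ is the bias-corrected second moment, and the scale is $1$ until a constraint's first nonzero value. We set the absolute floor to zero, as in the scale-invariance result of Anonymous (2026, Proposition 4). We keep the bias correction, the relative floor and all clips.

Throughout, $r,p>0$, $0<\beta<1$, $0\le\delta<1$, $c>1$ and $z_{\max}>p+r$. The *default* is

$$r=0.01,\quad p=0.1,\quad \beta=0.99,\quad \delta=0.01,\quad c=z_{\max}=10 .$$

A run is *fresh* if $v_0=v_0^{\max}=w_0=0$. We set

$$q=p+r/2,\qquad T=\sinh q,\qquad \kappa=\coth q .$$

At the default, $T\approx0.1052$.

## 3 The Free Energy of AdaMult

A *phase* is a sign vector $\sigma\in\{\pm1\}^n$. It records which constraints oscillate together and which in opposition. Where $A$ has rank $n$, define

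$$\Psi_\sigma(\theta)=\max\Big\{\sum_{j=1}^n\log\big(\sigma_j\langle\nabla h_j,u\rangle\big):\ \|u\|=1,\ \ \sigma_j\langle\nabla h_j,u\rangle>0\ \ \forall j\Big\}.$$

The *free energy* is $F_\sigma=f+T\Psi_\sigma$. With $u_\sigma$ the maximizer, put

$$a=\sqrt{nT/2}\;Au_\sigma,\qquad S_{jk}=\frac{T\,G_{jk}}{2a_ja_k},\qquad \Gamma_{jk}=P\,\nabla^2h_j\,A^+e_k .$$

Call $\sigma$ *coherent* if $\sigma_j\sigma_kG_{jk}\ge0$ for all $j,k$.

**Lemma 1** (Geometry of a phase)**.** *The maximizer $u_\sigma$ is unique and smooth in $\theta$. Moreover $S\succ0$, $S\mathbf 1=\mathbf 1$, and*

$$2a=G\,(T/a),\qquad \nabla_M\Psi_\sigma=\sum_{j,k}\frac{a_k}{a_j}\,\Gamma_{jk}.\tag{2}$$

*If $\sigma$ is coherent, then $\lambda_{\max}(S)=1$ and $\Psi_\sigma=\log\max_{\|u\|=1}\prod_j|\langle\nabla h_j,u\rangle|$. Proof.* See Appendix A.1.

A coherent phase exists in each of the following cases.

| Constraints | $\Psi_\sigma$ for a coherent phase |
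|---|---|
| One | $\log\lVert\nabla h\rVert$ |
| Two | $\log\frac12\big(\lVert\nabla h_1\rVert\lVert\nabla h_2\rVert+\lvert\langle\nabla h_1,\nabla h_2\rangle\rvert\big)$ |
| Orthogonal gradients | $\sum_j\log\lVert\nabla h_j\rVert-\frac n2\log n$ |

For two gradients of fixed lengths, this potential is smallest when they are orthogonal. Fixman's potential $\frac12\log\det G$ is largest there.

The drift comes from the following expansion, which holds for any dual optimizer.

**Lemma 2** (Drift of one step)**.** *Let $(y,X,m)$ range over a compact subset of $M\times\mathbb R^n\times\mathbb R^n$. For small $\varepsilon\ne0$, let $\theta$ be the point near $y$ with $\pi(\theta)=y$ and $h(\theta)=\varepsilon X$. Let $\theta'$ be the result of a primal step with $\eta=\varepsilon^2$ and $\mu=m/\varepsilon$. Then*

$$\frac{h(\theta')}{-\varepsilon}=-X+G(y)m+O(\varepsilon),$$

$$\frac{\pi(\theta')-y}{\varepsilon^2}=-\nabla_Mf(y)-\sum_{j,k}m_jX_k\,\Gamma_{jk}(y)+O(\varepsilon).\tag{3}$$

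*Both left sides extend smoothly to $\varepsilon=0$. Proof.* See Appendix A.1.

The coefficients of the extra force are the products $m_jX_k=\mu_jh_k$. If the multipliers stay bounded, these products vanish with the violation. Under AdaMult, $\mu_jh_j$ does not change when the whole history of $h_j$ is scaled down.

### 3.1 Stability

**Setting.** Put $\varepsilon_t=(-1)^{t-1}\sqrt\eta$. Define the slow and fast variables by

$$y_t=\pi(\theta_t),\qquad Z_t=(X,V,W,\vartheta)=\Big(\frac{h_t}{\varepsilon_t},\ \frac{v_{t-1}}\eta,\ (-1)^tw_{t-1},\ \beta^{t-1}\Big).$$

When neither the floor nor a clip binds, Eq. (1) gives exactly $\vartheta'=\beta\vartheta$ and

$$V'=(1-\alpha)V+\alpha X^2,\quad E=\frac X{\sqrt{V'}},\quad W'=-W+rE,\quad m=\frac{\sinh(W'+pE)}{\sqrt{V'}},\tag{4}$$

where $\alpha=(1-\beta)/(1-\beta\vartheta)$ and $m=\varepsilon_t\mu_t$. By Lemma 2, the fast update at $\eta=0$ is

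$$\Phi_y(Z)=\big(-X+G(y)m,\ V',\ W',\ \vartheta'\big).$$

By Eq. (2), it has the fixed point $Z_\sigma(y)=(a,a^2,r\sigma/2,0)$, at which $E=\sigma$ and $m=T/a$. In the original variables, this is the oscillation $h_t=\varepsilon_ta$ with $\mu_jh_j=T$. We call $\sigma$ *stable at $y$* if $D\Phi_y(Z_\sigma(y))$ has spectral radius below one.

**Proposition 1** (Stability of a phase)**.** *Let $s=\lambda_{\max}(S)$ and $N=2\beta p\kappa-(1-\beta)$. The phase is stable if and only if*

$$N>0\qquad\text{and}\qquad N\,(1+\beta-2\beta q\kappa s)>\beta r\kappa(1-\beta)(1+s).\tag{5}$$

*At the default, every coherent phase is stable. Proof.* See Appendix A.2.

The criterion involves neither $f$ nor the curvature of the Lagrangian.

For a stable phase, let the *basin* $\mathcal B_\sigma(y)$ be the set of states whose $\Phi_y$-orbit converges to $Z_\sigma(y)$ and satisfies, at every step,

$$|E|<c,\qquad |W'|<z_{\max},\qquad |W'+pE|<z_{\max},\qquad |a|/2<\sqrt{V'}<2|a| .\tag{6}$$

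The basin is open and does not depend on $\eta$. It contains $(a,a^2,r\sigma/2,\vartheta)$ for every $\vartheta\in[0,1]$. For small dual steps it also contains fresh states.

**Proposition 2** (Fresh runs reach the oscillation)**.** *Fix $y$, $\sigma$ and all hyperparameters except $r$, and suppose Eq. (5) holds at $r=0$. There are $r_0,\rho>0$ such that, for $0<r\le r_0$, the phase is stable and $\mathcal B_\sigma(y)$ contains every fresh state $(X,0,0,1)$ with $\|X-a\|\le\rho$. Proof.* See Appendix A.3.

The hypothesis holds for coherent phases at the default $p$ and $\beta$, since $2\beta p\coth p<1.987<1+\beta$.

### 3.2 Descent on the Free Energy

**Proposition 3** (AdaMult minimizes the free energy)**.** *Let $y(\tau)\in M$, $0\le\tau\le\bar\tau$, solve*

$$\dot y=-\nabla_M(f+T\Psi_\sigma)(y),$$

*with $\sigma$ stable along the curve. Suppose that some $B\in\mathbb R^n$ satisfies*

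$$2|a(y(\tau))|\le B,\qquad 2\delta B\le|a(y(\tau))|\qquad\text{for all }\tau.\tag{7}$$

*Fix $K>0$ and a compact set $\mathcal Z\subset\mathcal B_\sigma(y(0))$. Consider runs of Eq. (1) that satisfy, at some step $t_0\ge1$,*

$$\|\theta_{t_0}-y(0)\|\le K\sqrt\eta,\qquad Z_{t_0}\in\mathcal Z,\qquad v_{t_0-1}^{\max}\le\eta B^2 .$$

*There are $C,\eta_0>0$ such that the following hold for all such runs with $\eta\le\eta_0$.*

*(a) If $\bar\tau<\infty$, then $\|\theta_{t_0+k}-y(k\eta)\|\le C\sqrt\eta$ whenever $0\le k\eta\le\bar\tau$.*

*(b) Suppose $\bar\tau=\infty$ and $y(\tau)\to y^\circ$, a nondegenerate local minimizer of $F_\sigma$ on $M$ at which $\sigma$ is stable. Then the run converges to an attracting orbit of period two, both of whose points lie within $C\sqrt\eta$ of $y^\circ$.*

*Proof.* See Appendix A.4.

Attraction refers to the variables $(\theta,v,w)$, since the stored peak has no effect near the orbit. Condition (7) keeps the floor from binding and is no restriction when $\delta=0$. For one constraint at the default, it lets $\|\nabla h\|$ vary by a factor of $25$ along the curve.

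**How much does the form of a constraint matter?** Constant rescalings leave AdaMult's iterates unchanged. Nonconstant ones change the function it minimizes.

**Corollary 1** (Rewriting a constraint changes the objective)**.** *Replacing each $h_j$ by $\gamma_j(\theta)h_j$, with $\gamma_j$ smooth and positive, preserves $M$ and the stability of every phase. It adds $T\sum_j\log\gamma_j$ to $F_\sigma$ on $M$. A single constraint can be rewritten so that, for each nondegenerate local maximizer of $f$ on $M$ and all small $\eta$, default AdaMult has an attracting two-cycle within $O(\sqrt\eta)$ of that maximizer.*

*Proof.* On $M$ we have $\nabla(\gamma_jh_j)=\gamma_j\nabla h_j$. Hence $u_\sigma$ and $S$ are unchanged and $\Psi_\sigma$ gains $\sum_j\log\gamma_j$. For $n=1$, take $\gamma=e^{-2f/T}/\|\nabla h\|$ near $M$, so that $F_\sigma=-f$ on $M$. Apply Proposition 3(b) to the constant curve, with $B=2|a|$. ∎

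**Can the bias be reduced?** It can, without giving up scale invariance or retuning the damping.

**Corollary 2** (Cooling)**.** *Multiply default AdaMult's output by a constant $\lambda>0$. Let $\theta^\star$ be a nondegenerate local minimizer of $f$ on $M$ with a stable phase. For all small $\lambda$, and then all small $\eta$, there is an attracting two-cycle within $O(\lambda)$ of $\theta^\star$, whatever the curvature of the Lagrangian normal to $M$.*

*Proof.* The modified run is Eq. (1) with objective $f/\lambda$ and step size $\lambda\eta$. Its free energy is proportional to $f+\lambda T\Psi_\sigma$. By the implicit function theorem, this function has a nondegenerate local minimizer within $O(\lambda)$ of $\theta^\star$. Apply Proposition 3(b) to the constant curve there. ∎

### 3.3 Arbitrary Runs

We now drop all assumptions on the initialization and on the phases. Let $\theta^\star\in M$ be a KKT point. Call constraint $j$ *exposed* if $\Gamma_{jj}(\theta^\star)$ is not in the span of the other vectors $\Gamma_{ik}(\theta^\star)$. For one constraint this says $\nabla_M\log\|\nabla h\|(\theta^\star)\ne0$.

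Call step $t$ *live* for constraint $j$ if $v_{j,t}>\delta^2v_{j,t}^{\max}$, so that the RMS sets the scale.

**Proposition 4** (Accuracy requires the floor)**.** *Let constraint $j$ be exposed at $\theta^\star$, and fix $K>0$. There are $C,R_0>0$ with the following property. Let $R\le R_0$ and $\eta\le R^2$. Suppose that the primal iterates, under any sequence of multipliers, eventually satisfy*

$$\|\theta_t-\theta^\star\|\le R,\qquad\|h_t\|\le K\sqrt\eta .$$

*When $n=1$, the second condition can be dropped. Then*

$$\limsup_{k\to\infty}\Big|\frac1k\sum_{t\le k}\mu_{j,t}h_{j,t}\Big|\le CR .\tag{8}$$

*Suppose further that the multipliers come from AdaMult with $\delta>0$, $c^2(1-\beta)\ge1$ and $\sinh z_{\max}\ge rc$, as at the default. Then the live steps of constraint $j$ have upper density at most $2(1+L)CR/r$, where $L=\log(1/(\beta\delta^2))$. Proof.* See Appendix A.5.

Thus a nearly feasible run with a fixed positive fraction of live steps is infinitely often outside a ball around $\theta^\star$ whose radius does not shrink with $\eta$.

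## 4 An Example at the Default Configuration

Proposition 2 needs a small $r$. The next result uses the default $r$ and a fresh state. For $\mu^\star>0$, consider

$$\min_{x,y}\ \tfrac12(x-\mu^\star)^2+\tfrac12y^2\qquad\text{s.t.}\quad xe^{5y}=0 .\tag{9}$$

This is the projection of a point onto a line. Its only KKT point is the regular minimizer $(0,0)$, with multiplier $\mu^\star$. At the default, put

$$T_0=\frac{\sinh(p+r)+\sinh p}2,\qquad a_0=\sqrt{T_0/2},\qquad \bar m=\frac{\sinh(p+r)-\sinh p}{2a_0}\approx0.0219 .$$

**Proposition 5** (A fresh default run leaves the solution)**.** *There is $\rho>0$ such that the following holds for all large $\mu^\star$, with $\eta=(\bar m/\mu^\star)^2$. Every fresh default run on Eq. (9) with $|x_1/\sqrt\eta-a_0|\le\rho$ and $|y_1|\le\sqrt\eta$ converges to a two-cycle within $O(\sqrt\eta)$ of*

$$(0,-5T_0)\approx(0,-0.526).$$

*Proof.* See Appendix A.6.

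If the same constraint is written as $x=0$, then $y_{t+1}=(1-\eta)y_t$ and this error disappears.

## 5 Conclusion

AdaMult's readout fixes the size of the products $\mu_jh_j$ along an oscillation, and these products act as a temperature. While the RMS sets the scale and the run stays on a stable oscillation, AdaMult descends $f+T\Psi_\sigma$. A smaller primal step does not remove the bias, whereas scaling down the output reduces it proportionally.

Our results concern equality constraints and full-batch gradient descent with small steps. They make no claim about the experiments of Anonymous (2026). A run that starts far from feasibility can have a floor high enough to suppress the oscillation. We have not described the whole basin, or shown for general problems that it contains fresh states at the default $r$. When no phase is stable, Proposition 4 still applies, but the limiting dynamics remain open.

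# Appendix

## A Proofs

### A.1 Geometry and Drift (Lemmas 1 and 2)

*Proof of Lemma 1.* The first identity in Eq. (2) is an inverse-eigenvector equation (Ambrus, 2019), and we use the standard variational construction. On the nonempty open cone $\{u:\sigma_j\langle\nabla h_j,u\rangle>0\ \forall j\}$, consider

$$Q(\theta,u)=\sum_j\log\big(\sigma_j\langle\nabla h_j,u\rangle\big)-\|u\|^2/T .$$

Its Hessian in $u$ is negative definite, and it tends to $-\infty$ at the boundary and at infinity. It therefore has a unique maximizer $\hat u$, which is smooth in $\theta$ by the implicit function theorem. Optimizing along rays gives $\hat u=\sqrt{nT/2}\,u_\sigma$ and $\max_uQ=\Psi_\sigma+\text{const}$. In particular $a=A\hat u$.

Stationarity reads $2\hat u=A^\top(T/a)$. Hence $2a=G(T/a)$, which is the statement $S\mathbf 1=\mathbf 1$. Also $\hat u=A^+a$, because $\hat u$ lies in the range of $A^\top$. The envelope theorem gives

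$$\nabla\Psi_\sigma=\sum_j\nabla^2h_j\,A^+a/a_j ,$$

and applying $P$ completes Eq. (2). The matrix $S$ is congruent to $G$, so $S\succ0$.

If $\sigma$ is coherent, then $S$ has nonnegative entries and unit row sums, so $\lambda_{\max}(S)=1$. The vectors $\nabla h_j/\langle\nabla h_j,u_\sigma\rangle$ have Gram matrix $nS$. For any unit vector $u$, the AM–GM inequality therefore gives

$$\prod_j\frac{\langle\nabla h_j,u\rangle^2}{\langle\nabla h_j,u_\sigma\rangle^2}\le\Big(\frac1n\sum_j\frac{\langle\nabla h_j,u\rangle^2}{\langle\nabla h_j,u_\sigma\rangle^2}\Big)^n\le1 .\qquad∎$$

*Proof of Lemma 2.* Near a compact subset of $M$, the map $(\pi,h)$ is a diffeomorphism onto its image. Thus $\theta=y+\varepsilon A^+X+O(\varepsilon^2)$ and

$$\theta'=\theta-\varepsilon A(\theta)^\top m-\varepsilon^2\nabla f(\theta)$$

are smooth in $(y,X,m,\varepsilon)$, including at $\varepsilon=0$. Expanding $h$ gives $h(\theta')=\varepsilon(X-Gm)+O(\varepsilon^2)$.

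Put $\theta''=\theta-\varepsilon A(y)^\top m$. The vector $\theta''-y$ is normal to $M$ at $y$, so $\pi(\theta'')=y$ exactly. Moreover,

$$\theta'-\theta''=-\varepsilon^2\Big(\nabla f(y)+\sum_jm_j\nabla^2h_j(y)A^+X\Big)+O(\varepsilon^3).$$

Since $D\pi(\theta'')=P(y)+O(\varepsilon)$, Eq. (3) follows. A smooth function that is $O(\varepsilon^i)$ is $\varepsilon^i$ times a smooth function, which gives the two extensions. ∎

### A.2 Stability of a Phase (Proposition 1)

Use the relative coordinates

$$X=a(1+\xi),\qquad\sqrt V=|a|(1+\nu),\qquad W=\sigma(r/2+\omega).$$

In them, $\Phi_y$ reads

$$\begin{aligned}
1+\nu'&=\sqrt{(1-\alpha)(1+\nu)^2+\alpha(1+\xi)^2},\\
\omega'&=-\omega+r\Big(\frac{1+\xi}{1+\nu'}-1\Big),\\
\xi'&=-2-\xi+2S\left[\frac{\sinh\big(r/2+\omega'+p(1+\xi)/(1+\nu')\big)}{T(1+\nu')}\right].
\end{aligned}\tag{10}$$

The origin is fixed for every $\vartheta$, and the $\vartheta$ coordinate contributes the eigenvalue $\beta$. The linearization at $\vartheta=0$ is

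$$\nu'=\beta\nu+(1-\beta)\xi,\qquad\omega'=-\omega+r(\xi-\nu'),\qquad\xi'=-\xi+2S(\kappa\tilde\omega-\nu'),\tag{11}$$

where $\tilde\omega=\omega'+p(\xi-\nu')$. Diagonalizing $S$ splits it into $3\times3$ blocks $J_s$, one for each eigenvalue $s>0$. Setting $\nu'=z\nu$ and $\omega'=z\omega$ gives

$$\nu'=\frac{(1-\beta)z}{z-\beta}\,\xi,\qquad\tilde\omega=\frac{\beta(z-1)((p+r)z+p)}{(z-\beta)(z+1)}\,\xi .\tag{12}$$

Taking the Schur complement of the $(\nu,\omega)$ block, we find that $J_s$ has characteristic polynomial

$$\chi_s(z)=(z+1)^2(z-\beta)+2s\big[(1-\beta)z(z+1)-\kappa\beta(z-1)((p+r)z+p)\big].$$

The substitution $z=(1+\zeta)/(1-\zeta)$ maps the left half-plane onto the unit disc, and

$$\tfrac14(1-\zeta)^3\chi_s(z)=(1-\beta)(1+s)+(1+\beta-2\beta q\kappa s)\,\zeta+sN\zeta^2+s\beta r\kappa\,\zeta^3 .\tag{13}$$

By the Routh–Hurwitz criterion, a real cubic $\sum_ic_i\zeta^i$ with $c_0,c_3>0$ has all its roots in the open left half-plane exactly when $c_2>0$ and $c_1c_2>c_0c_3$. This is Eq. (5) at the eigenvalue $s$. When $N>0$, the left side of its second inequality decreases in $s$ and the right side increases. Only the largest eigenvalue therefore matters.

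At the default, $\kappa=9.558783\ldots$, $N=1.882639\ldots$ and $2\beta q\kappa=1.987271\ldots$. For $s=1$, the left side exceeds $0.0051$ and the right side is below $0.0019$. ∎

### A.3 Fresh Runs (Proposition 2)

As $r\to0$, the $\omega$ modes become neutral. We show that the basin nevertheless contains a ball whose radius is independent of $r$.

The map (10) is smooth in $r$, including at $r=0$. Put $\zeta=(\xi,\nu)$ and $\varrho=\|(\zeta,\omega)\|$. Let $\mathcal E$ denote any term bounded by a constant times $(r+\vartheta+\varrho)\varrho$. Then

$$\zeta'=H\zeta+U\omega+\mathcal E,\qquad\omega'=-\omega+r(D\zeta+\mathcal E).$$

Here $H,U,D$ are the matrices of Eq. (11) at $r=0$, with $D\zeta=\xi-\nu'$.

At $r=0$, the right side of Eq. (13) is a quadratic with positive coefficients. The roots of $\chi_s(z)/(z+1)$ therefore lie in the unit disc. These are the eigenvalues of $H$, so we may choose a norm with $\|H\|<1$.

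Define

$$\hat\zeta=\zeta+(I+H)^{-1}U\omega,\qquad\hat\omega=\omega-rD(I+H)^{-1}\hat\zeta .$$

Substitution gives

$$\hat\zeta'=H\hat\zeta+\mathcal E,\qquad\hat\omega'=-\hat\omega-rD(I+H)^{-1}U\hat\omega+r\mathcal E .$$

To evaluate the last matrix, note that $\zeta=-(I+H)^{-1}U\omega$ solves $H\zeta+U\omega=-\zeta$. By Eq. (11), this means

$$\nu'=\frac{1-\beta}{2\beta}D\zeta,\qquad\kappa(-\omega+pD\zeta)=\nu' .$$

Hence $D\zeta=\gamma\omega$, where $\gamma=2\beta\kappa/N>0$ is evaluated at $r=0$. Therefore

$$\hat\omega'=-(1-\gamma r)\hat\omega+r\mathcal E .$$

It follows that $\max(\|\hat\zeta\|,\|\hat\omega\|)$ contracts by the factor $1-\gamma r/2$ whenever $r$, $\vartheta$ and $\varrho$ are below a fixed constant. This proves stability and gives an attracted ball of fixed radius.

At a fresh state $\alpha=1$, so $V$ is irrelevant and we may take $\nu=0$. Also $\omega=-(r/2)\mathbf 1$ and $\xi=O(\rho)$. A fixed number of steps brings $\vartheta$ below the required constant. These steps fix the origin and are Lipschitz near it, uniformly in $r$. For small $\rho$ and $r_0$, the orbit thus enters the ball and stays close enough to the origin to satisfy Eq. (6) throughout. ∎

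### A.4 Descent on the Free Energy (Proposition 3)

We first prove the discrete Tikhonov theorem that we need. Consider a smooth iteration

$$y_{k+1}=y_k+\varepsilon^2g(y_k,Z_k,\varepsilon),\qquad Z_{k+1}=\Phi(y_k,Z_k,\varepsilon),$$

which keeps $y_k$ on a submanifold of a Euclidean space. Suppose $Z^*(y)$ is a smooth family of fixed points of $\Phi(y,\cdot,0)$, with Jacobians $J(y)$. Put $\bar g(y)=g(y,Z^*(y),0)$.

**Lemma 3** (Two time scales)**.** *Let $y(\tau)$, $0\le\tau\le\bar\tau$, solve $\dot y=\bar g(y)$, and suppose $J$ has spectral radius below one along it. Let $\mathcal Z$ be a compact set whose orbits $\bar Z_k$ under $\Phi(y(0),\cdot,0)$ converge to $Z^*(y(0))$. The following hold uniformly over $y_0=y(0)+O(\varepsilon)$ and $Z_0=\bar Z_0\in\mathcal Z$.*

*(i) If $\bar\tau<\infty$, then $y_k=y(k\varepsilon^2)+O(\varepsilon)$ for $k\varepsilon^2\le\bar\tau$. For each $\rho>0$ there is $k_0$ such that, for small $\varepsilon$ and $k$ in the same range,*

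$$\|Z_k-\bar Z_k\|\le\rho\quad(k\le k_0),\qquad\|Z_k-Z^*(y(k\varepsilon^2))\|\le\rho\quad(k\ge k_0).\tag{14}$$

*(ii) Suppose $\bar\tau=\infty$ and $y(\tau)\to y^\circ$. Suppose $J(y^\circ)$ has spectral radius below one and all eigenvalues of $D\bar g(y^\circ)$ have negative real part. Then, for small $\varepsilon$, Eq. (14) holds with no upper limit on $k$, and the iterates converge to an attracting fixed point within $O(\varepsilon)$ of $(y^\circ,Z^*(y^\circ))$.*

*Proof.* (i) Put $\zeta_k=Z_k-Z^*(y_k)$. On a compact neighborhood of the curve, define

$$\|\zeta\|_y^2=\sum_{i\ge0}\|J(y)^i\zeta\|^2 .$$

These norms depend smoothly on $y$ and make $J(y)$ a uniform contraction. Since $y_{k+1}-y_k=O(\varepsilon^2)$, there is $\lambda<1$ with

$$\|\zeta_{k+1}\|_{y_{k+1}}\le\lambda\|\zeta_k\|_{y_k}+C|\varepsilon|$$

whenever $\zeta_k$ is small and $y_k$ lies in that neighborhood.

The convergence of $\bar Z_k$ is uniform on $\mathcal Z$, by compactness and local contraction. Given a small $\rho'>0$, choose $k_0$ with $\|\bar Z_{k_0}-Z^*(y(0))\|\le\rho'$. During the first $k_0$ steps, $Z_k=\bar Z_k+O(\varepsilon)$. Afterwards,

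$$\|\zeta_k\|\le C\big(\rho'\lambda^{k-k_0}+|\varepsilon|\big)$$

for as long as $y_k$ stays in the neighborhood.

Now $y_{k+1}=y_k+\varepsilon^2\bar g(y_k)+O(\varepsilon^2\|\zeta_k\|)$, and these errors sum to $O(\varepsilon)$ over $\bar\tau/\varepsilon^2$ steps. The discrete Gronwall inequality gives $y_k=y(k\varepsilon^2)+O(\varepsilon)$. In particular, $y_k$ does not leave the neighborhood. Taking $\rho'$ small proves Eq. (14).

(ii) Work in a chart centered at $y^\circ$, where the iteration has the same form, and use the coordinates $(y,\zeta)$. Give $\zeta$ the norm $\|\cdot\|_{y^\circ}$. Choose an inner product for $y$ in which $\langle u,D\bar g(y^\circ)u\rangle\le-3\gamma\|u\|^2$ for some $\gamma>0$. Near the origin and for small $\varepsilon$,

$$\|\partial_yy'\|\le1-2\gamma\varepsilon^2,\qquad\|\partial_\zeta y'\|\le C_1\varepsilon^2,\qquad\|\partial_\zeta\zeta'\|\le\lambda<1 .$$

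Also $\zeta'=0$ whenever $\zeta=0$ and $\varepsilon=0$. Shrinking the neighborhood and $\varepsilon$ therefore makes $\partial_y\zeta'$ as small as we wish.

Use the norm $\max(\|y\|,(C_1/\gamma)\|\zeta\|)$. On a ball of fixed radius $R_1$, the first component of the map is $(1-\gamma\varepsilon^2)$-Lipschitz. The weighted second component is $\frac{1+\lambda}2$-Lipschitz. At the origin these components are $O(|\varepsilon|^3)$ and $O(|\varepsilon|)$, respectively, because $\bar g(y^\circ)=0$.

Every ball about the origin with radius between $C|\varepsilon|$ and $R_1$ is thus invariant, and the map contracts it. This gives an attracting fixed point within $C|\varepsilon|$ of the origin. Part (i), applied on a long enough finite interval, brings the iterates into any such ball of fixed radius. Convergence and Eq. (14) follow. ∎

*Proof of Proposition 3.* First remove the floor and the clips. By Eq. (4) and Lemma 2, one step is a smooth map of $(y_t,Z_t,\varepsilon_t)$ of the form used in Lemma 3. Compose two steps, with parameters $\varepsilon=\varepsilon_{t_0}$ and $-\varepsilon$. The result is an autonomous iteration of the same form. Its fast map at $\varepsilon=0$ is $\Phi_y^2$, and we take $Z^*=Z_\sigma$.

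At $Z_\sigma$ we have $m_jX_k=Ta_k/a_j$. Equations (2) and (3) therefore give

$$\bar g=-2\nabla_M(f+T\Psi_\sigma).$$

Apply Lemma 3 to the curve $y(2\tau)$. Since $\theta_t=y_t+O(\sqrt\eta)$, part (i) gives (a). At a nondegenerate local minimizer, $D\bar g$ is $-2$ times the positive definite Riemannian Hessian of $F_\sigma$. Part (ii) then gives (b). The period is exactly two because $h_t$ alternates in sign.

It remains to restore the floor and the clips. The inequalities (6) hold with a uniform margin on the orbits of $\mathcal Z$ and at the points $Z_\sigma(y(\tau))$. By Eq. (14) and continuity of the one-step map, they hold at every step $t_0+k$, with $a=a(y(k\eta))$. So no clip binds. By Eq. (7), the stored peak never exceeds $\eta B^2$, and

$$\delta\sqrt{v_t^{\max}}\le\delta\sqrt\eta\,B\le\sqrt\eta\,|a|/2<\sqrt{v_t}.$$

The floor does not bind either. By induction, the run of Eq. (1) is the run just analyzed. ∎

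### A.5 Arbitrary Runs (Proposition 4)

**Lemma 4** (Live steps produce heat)**.** *Suppose $\delta>0$, $c^2(1-\beta)\ge1$ and $\sinh z_{\max}\ge rc$. Fix a constraint and omit its index. If $k_{\rm live}$ of the first $k$ steps are live, then*

$$\sum_{t\le k}\mu_th_t\ge\frac{r\,k_{\rm live}}{2(1+L)}-O(1)\qquad(k\to\infty).$$

*Proof.* If the stored peak is always zero, the claim is trivial. Otherwise, discard finitely many steps so that it is positive.

Since $b_t^2\ge(1-\beta)h_t^2$, clipping does not alter $\bar h_t=h_t/b_t$. Also $(\tilde w_t-w_t)\bar h_t\ge0$, so $\mu_th_t\ge\bar h_t\sinh w_t$.

Put $\Delta=w_t-w_{t-1}$ and $D=r|\bar h_t|-|\Delta|\ge0$. If $D>0$, then $w_t=z_{\max}\operatorname{sign}\bar h_t$. Using $\cosh''\ge1$ and $\sinh z_{\max}\ge r|\bar h_t|$,

$$\begin{aligned}
r\bar h_t\sinh w_t&=\Delta\sinh w_t+D\sinh z_{\max}\\
&\ge\cosh w_t-\cosh w_{t-1}+\tfrac12\Delta^2+Dr|\bar h_t|\\
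&\ge\cosh w_t-\cosh w_{t-1}+\tfrac12r^2\bar h_t^2 .
\end{aligned}$$

Summing gives $\sum\mu_th_t\ge\frac r2\sum\bar h_t^2-O(1)$.

Next put $\varrho_t=b_t^2/v_t^{\max}\in[\delta^2,1]$. On a live step $b_t^2=v_t$. Since $1-\alpha_t\le\beta$ and the peak is nondecreasing,

$$1-\alpha_t\bar h_t^2=(1-\alpha_t)\frac{v_{t-1}}{v_t}\le\beta\frac{\varrho_{t-1}}{\varrho_t}=:e^{-x},\qquad x\le L .$$

Hence $\alpha_t\bar h_t^2\ge x/(1+L)$. This is trivial for $x<0$, and for $x\ge0$ it follows from $1-e^{-x}\ge x/(1+x)$. On any other step, $\varrho_t=\delta^2\le\varrho_{t-1}$. In both cases,

$$(1+L)\,\alpha_t\bar h_t^2\ge\log\frac{\varrho_t}{\varrho_{t-1}}+\mathbf 1\{t\text{ is live}\}\log\frac1\beta .$$

Sum over $t$. The first term telescopes, $\log(1/\beta)\ge1-\beta$, and $(\alpha_t-(1-\beta))\bar h_t^2$ is summable. Therefore $\sum\bar h_t^2\ge k_{\rm live}/(1+L)-O(1)$. ∎

*Proof of Proposition 4.* By Lemma 4, it suffices to prove Eq. (8).

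**Any number of constraints.** Let $\bar A$ be the average of $A$ over the segment from $\theta_t$ to $\theta_{t+1}$. Then

$$h_{t+1}-h_t=-\eta\bar A\,\nabla f(\theta_t)-\eta\bar AA(\theta_t)^\top\mu_t .$$

For small $R_0$, the matrix $\bar AA(\theta_t)^\top$ is close to $G(\theta^\star)$ and has a bounded inverse. Thus $m=\sqrt\eta\,\mu_t$ and $X=h_t/\sqrt\eta$ are uniformly bounded, and Lemma 2 applies with $\varepsilon=\sqrt\eta\le R$.

Since $j$ is exposed, there is a vector $\ell$ with $\langle\ell,\Gamma_{jj}(\theta^\star)\rangle=1$ that is orthogonal to all the other $\Gamma_{ik}(\theta^\star)$. As $\nabla_Mf(\theta^\star)=0$, Eq. (3) gives

$$\langle\ell,y_{t+1}-y_t\rangle=-\eta\big(\mu_{j,t}h_{j,t}+O(R)\big).$$

The left side has bounded partial sums, which proves Eq. (8).

**One constraint, with no bound on the violation.** For a tangent vector $\ell$ at $\theta^\star$, let $\psi_\ell$ solve

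$$\langle\nabla\psi_\ell,\nabla h\rangle=h\ \text{ near }\theta^\star,\qquad\psi_\ell(\theta)=\langle\ell,\theta\rangle\ \text{ on }M .$$

A smooth solution is obtained by integrating along the flow of $\nabla h$, which is transverse to $M$. We have $\nabla\psi_\ell(\theta^\star)=\ell$, which is orthogonal to $\nabla f(\theta^\star)$. Differentiating the equation along $\nabla h$ gives, at $\theta^\star$,

$$\nabla^2\psi_\ell[\nabla h,\nabla h]=\big(1-\langle\ell,\Gamma_{11}\rangle\big)\|\nabla h\|^2 .$$

The step $\Delta_t=\theta_{t+1}-\theta_t$ has norm at most $2R$ and equals a multiple of $\nabla h(\theta_t)$ up to $O(\eta)$. Taylor's theorem therefore yields

$$\psi_\ell(\theta_{t+1})-\psi_\ell(\theta_t)=-\eta\mu_th_t+\tfrac12\big(1-\langle\ell,\Gamma_{11}\rangle\big)\|\Delta_t\|^2+O\big(R(\eta+\|\Delta_t\|^2)\big).$$

Use this identity with $\ell=0$ and with an $\ell$ satisfying $\langle\ell,\Gamma_{11}\rangle=1$. Subtract the two and average over time. For small $R_0$, this shows that the upper time average of $\|\Delta_t\|^2$ is $O(R\eta)$. Averaging the second identity then gives Eq. (8). ∎

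### A.6 The Example (Proposition 5)

**Reduction.** Take $y_t$ as the slow variable. Keep $W$ and $\vartheta$ as in §3.1, and put $X=x_t/\varepsilon_t$ and $V=e^{-10y_t}v_{t-1}/\eta$. Define $V',E,W',m$ by Eq. (4). Without the floor and the clips, Eq. (1) gives

$$X_{\rm next}=-(1-\eta)X+m\mp\bar m,\qquad y_{t+1}=y_t-\eta(y_t+5mX),\qquad V_{\rm next}=e^{-10(y_{t+1}-y_t)}V' .$$

Upper signs refer to odd $t$ and lower signs to even $t$. The two-step map has the form used in Lemma 3, with $\varepsilon=\sqrt\eta$.

At $\eta=0$, start from the fresh state $(a_0,0,0,1)$. Every step then has $X=a_0$, $V'=a_0^2$ and $E=1$. The value of $W'$ alternates between $r$ and $0$, and

$$m=\sinh(q\pm r/2)/a_0=2a_0\pm\bar m .$$

The two-step orbit thus converges to $Z^*=(a_0,a_0^2,0,0)$. The mean of $mX$ over two steps is $T_0$, so $\bar g(y)=-2(y+5T_0)$.

**Stability of $Z^*$.** Put $\iota=\tanh(r/2)<0.005$, and note that $T_0=\sinh q\,\cosh(r/2)$. Linearizing along the orbit gives Eq. (11) with its last equation replaced by

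$$\xi'=-\xi+2(\kappa\tilde\omega-\nu')\pm2\iota(\tilde\omega-\kappa\nu').$$

Apart from the $\vartheta$ direction, the two-step Jacobian is therefore $(J_1-H)(J_1+H)$. Here $H=2\iota\,e_1\ell^\top$, and $\ell^\top(\xi,\nu,\omega)=\tilde\omega-\kappa\nu'$. By Eq. (12),

$$\ell^\top(z-J_1)^{-1}e_1=\frac{\phi(z)}{\chi_1(z)},\qquad\phi(z)=\beta(z-1)((p+r)z+p)-\kappa(1-\beta)z(z+1).$$

Passing to sum and difference coordinates, and then using the rank-one determinant formula, we obtain

$$\begin{aligned}
\det\big(z^2-(J_1-H)(J_1+H)\big)&=\det\begin{pmatrix}z&-(J_1-H)\\-(J_1+H)&z\end{pmatrix}=\det\begin{pmatrix}z-J_1&-H\\H&z+J_1\end{pmatrix}\\
&=-\chi_1(z)\chi_1(-z)+4\iota^2\phi(z)\phi(-z).
\end{aligned}\tag{15}$$

We compare the two terms on $|z|=1$. There

$$|\phi|\le2\beta(2p+r)+2\kappa(1-\beta)<0.61,$$

so the second term has modulus below $4\times10^{-5}$.

To six decimals,

$$\chi_1(z)=z^3-1.051903z^2-0.770736z+0.902639 .$$

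It changes sign on $(-0.9043,-0.9042)$, so it has a root $z_0$ there. Vieta's formulas show that the other roots are a conjugate pair $z_1,\bar z_1$ with

$$0.9981<|z_1|^2<0.9983,\qquad0.9780<\operatorname{Re}z_1<0.9782 .$$

Hence $|\operatorname{Im}z_1^2|>0.39$. On the unit circle, one of $|z^2-z_1^2|$ and $|z^2-\bar z_1^2|$ is at least $|\operatorname{Im}z_1^2|$, and the other is at least $1-|z_1|^2$. Therefore

$$|\chi_1(z)\chi_1(-z)|=|z^2-z_0^2|\,|z^2-z_1^2|\,|z^2-\bar z_1^2|\ge0.18\times0.39\times0.0017>10^{-4}.$$

By Rouché's theorem, all six roots of Eq. (15) lie in the open unit disc. So $Z^*$ is stable.

**Conclusion.** The basin of $Z^*$ is open. For small $\rho$ it contains the fresh states $(X,0,0,1)$ with $|X-a_0|\le\rho$, and their orbits stay close to the one computed above. Apply Lemma 3(ii) to $y(\tau)=-5T_0(1-e^{-2\tau})$. This gives convergence to a two-cycle within $O(\sqrt\eta)$ of $(0,-5T_0)$.

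Along the run, $|\bar h_t|$ stays near $1$ and $|w_t|,|\tilde w_t|<1$, so no clip binds. The proof of Lemma 3 also shows that $y_t$ stays within $o(1)$ of $[-5T_0,0]$. Since $v_t=\eta e^{10y_t}V'$ with $V'$ near $a_0^2$, and $e^{-25T_0}>0.07$, we have $\sqrt{v_t/v_t^{\max}}>0.05>\delta$ throughout. The floor never binds, so the run analyzed is the run of Eq. (1). ∎
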